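# A Hölder inverse function theorem for injective smooth maps: Stability at one point, Aubin property and level sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a $C^\infty$ map between Banach spaces whose derivative at $\bar x$ is Fredholm of index zero with $n$-dimensional kernel. Suppose that $\|f(x)-f(\bar x)\|\ge c\|x-\bar x\|^N$ near $\bar x$. We show that, if $f$ is injective near $\bar x$, its inverse is Hölder continuous on a whole neighborhood of $f(\bar x)$, with an exponent depending only on $n$ and $N$. For $n\le2$, openness in place of injectivity still yields the Hölder-type Aubin property; for $n=3$ it does not. A similar theorem holds for minimizers of smooth unconstrained parametric problems with finite growth order and locally unique stationary points. The proof gives no formula for the exponent, but we show that the exponent of the inverse cannot exceed $N^{-n}$ in general for odd $N\ge3$.

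**Key words.** Inverse and implicit functions, Hölder stability, calmness, Aubin property, Łojasiewicz inequality, level sets.

**Mathematics Subject Classification 2020.** 49J53, 49K40, 47J07, 90C31, 14P20.

## 1 Introduction

We consider the equation
$$f(x)=p,\qquad f:X\to P\ \text{ smooth},\quad X,P\ \text{ real Banach spaces},\tag{1.1}$$
and its solution sets $S(p)=f^{-1}(p)$ near a pair $(\bar p,\bar x)$ with $\bar p=f(\bar x)$. Throughout,
$$Df(\bar x)\ \text{is a Fredholm operator of index zero},\qquad n=\dim\ker Df(\bar x).\tag{1.2}$$
This holds automatically if $X=P=\mathbb R^m$.

In the Lipschitzian theory, a single point decides stability. If
$$\|f(x)-f(\bar x)\|\ge c\,\|x-\bar x\|^N\quad\text{for some } c>0 \text{ and all } x\text{ near }\bar x\tag{1.3}$$
holds with $N=1$, then $Df(\bar x)$ is regular and $S$ is locally a Lipschitz function. For $N>1$ the derivative may be singular. Then (1.3) only compares perturbed solutions with $\bar x$. It does not compare two perturbed solutions with each other, which is what the Aubin property with an exponent $q<1$ requires.

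Kummer [15] characterized the Hölder versions of calmness and of the Aubin property by the convergence of descent schemes; see also [13]. He also proved that pointwise lower semicontinuity with exponent $q$ and uniform rank implies the Aubin property, provided that $q\ge1$ [15, Cor. 3.12]. We ask what remains of this passage from pointwise to uniform estimates when $q<1$. Our main result, Theorem 3.2, is the following.

> *For all $n$ and $N$ there is some $q(n,N)>0$ with this property. If $f\in C^\infty$ satisfies (1.2) and (1.3) and is injective near $\bar x$, then its local inverse is defined and Hölder continuous with exponent $q(n,N)$ on a neighborhood of $\bar p$.*

For injective smooth maps satisfying (1.2), therefore, Hölder calmness, Hölder lower semicontinuity and the Hölder Aubin property coincide up to the exponent. In finite dimension they are decided by the Taylor series at $\bar x$ (Corollary 3.3). If $n\le2$, openness of $f$ and (1.3) already give the Aubin property. If $n=3$, an open map may satisfy (1.3) and the hypothesis of [15, Cor. 3.12] with $q=1/3$ and yet have the Aubin property for no exponent.

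Sufficient conditions for Hölder stability by higher order variations or second order data can be found in [10, 11], and characterizations of one-point estimates like (1.3) in [14]. Closest to our theorem are two known cases.

- For analytic or semialgebraic data, topological stability implies Hölder stability by Łojasiewicz's inequality; see [17] for semialgebraic multifunctions. This argument does not apply to $C^\infty$ maps, and it does not bound the exponent in terms of $N$.
- If the complex multiplicity $\mu$ of $f$ at $\bar x$ is finite, the preparation theorem [19] provides monic equations for the solutions, and hence the exponent $1/\mu$. Condition (1.3) does not make $\mu$ finite, as $f(x)=\|x\|^2x$ on $\mathbb R^2$ shows.

To our knowledge, Hölder continuity of the inverse is new for $C^\infty$ maps, and the uniform exponent is new even for polynomials. There is a parallel with D'Angelo's theorem [8] that the type of a real hypersurface in $\mathbb C^m$ is locally bounded near a point of finite type. In our real setting such a statement is false without a topological hypothesis.

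All positive results rest on Lemma 2.2. It says that a smooth function of finite growth order cannot be perturbed into one with a long flat valley unless some level set acquires homology. We prove it in Sect. 2 and apply it to equations and minimizers in Sect. 3. The examples in Sect. 4 explain the hypotheses.

**Notations.** $B(x,\varepsilon)$ is the closed ball, and $\mathbb R^n$ carries the Euclidean norm. For a function or a power series $F$, $T_LF$ is the Taylor polynomial of degree $L$ at the origin. $H_d$ denotes singular homology with coefficients in $\mathbb Z/2$. A map is *open near* $\bar x$ if its restriction to some open neighborhood of $\bar x$ is open. The order $N$ is always a positive integer.

## 2 Stability properties and the basic lemma

### 2.1 Stability properties

We use the terminology of [15].

**Definition 1.** Let $\bar x\in S(\bar p)$ and $q>0$. Consider the implication
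$$x\in S(p)\ \Rightarrow\ S(\pi)\cap B(x,L\|p-\pi\|^q)\ne\emptyset .\tag{2.1}$$
Each of the following properties of $S$ at $(\bar p,\bar x)$ requires (2.1) with some *rank* $L>0$.

(D1) *Aubin property* $[q]$: for all $(x,p,\pi)$ near $(\bar x,\bar p,\bar p)$.

(D2) *Calmness* $[q]$: for $\pi=\bar p$ and all $(x,p)$ near $(\bar x,\bar p)$.

(D3) *Lower semicontinuity* (*l.s.c.*) $[q]$: for $(x,p)=(\bar x,\bar p)$ and all $\pi$ near $\bar p$.

Further, $S$ is *l.s.c. $[q]$ near $(\bar p,\bar x)$ with uniform rank* if (D3) holds with the same $L$ at all nearby points of its graph. Here the neighborhood for $\pi$ may depend on the point. ◇

### 2.2 Power series of finite type

Let $\kappa$ be a real closed field and $F\in\kappa[[x_1,\dots,x_n]]$ with $F(0)=0$. We call $F$ *of finite type* if, for some integer $L$,
$$\exists\, c\in\kappa,\ c>0:\qquad |T_LF(x)|\ge\|x\|^L\quad\forall x\in\kappa^n\ \text{with}\ \|x\|\le c.\tag{2.2}$$
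A *curve* over a ring $A$ is a nonzero element $\gamma$ of $(sA[[s]])^n$. It *annihilates* $F$ if $F\circ\gamma=0$. The next lemma collects consequences of known theorems.

**Lemma 2.1.** *(i) $F$ is not of finite type if and only if some curve over $\kappa$ annihilates $F$.*

*(ii) Let $\kappa$ be the fraction field of a subring $A$, and let $F\in A[[x]]$ not be of finite type. Then, for some $a\in A\setminus\{0\}$, $F$ is annihilated by a curve over $A[1/a]$ which has a unit of $A[1/a]$ among its coefficients.*

*(iii) Let $\kappa$ be complete under a nontrivial real valuation, and let $F$ be convergent and not of finite type. Then a convergent curve annihilates $F$. In particular, $0$ is not an isolated zero of $F$ in $\kappa^n$.* ◇

*Proof.* (i) Let a curve of order $e$ annihilate $F$, and let $\gamma$ be its truncation at degree $e(L+1)$. The polynomial $T_LF(\gamma(s))$ is divisible by $s^{e(L+1)}$, while $\|\gamma(s)\|^L$ has order $eL$. Hence (2.2) fails for every $L$.

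For the converse we use the real Nullstellensatz for formal power series, [16], [1, Ch. VII]. It states that the real radical of an ideal of $\kappa[[x]]$ consists of the series which vanish at all $\gamma\in(s\kappa[[s]])^n$ at which the ideal vanishes. If no curve annihilates $F$, we thus have an identity $\|x\|^{4j}+\sum\sigma_i^2=bF$ in $\kappa[[x]]$. Truncation at degree $L=4j+1$ gives, with some $C\in\kappa$,
$$\|x\|^{4j}\le C\,|T_LF(x)|+C\|x\|^{L+1}\qquad\text{if }\|x\|\le1 .$$
This implies (2.2).

(ii) The rings $\bigcup_{a\ne0}A[1/a][[x_1,\dots,x_k]]$, $k\ge0$, form a Weierstrass system over $\kappa$ in the sense of [9]. Indeed, they contain the polynomials and are compatible with permuting and omitting variables. They are closed under inversion of formal units and under Weierstrass division, since each of these operations divides by only one coefficient.

By the approximation theorem of Denef and Lipshitz [9], every formal solution without constant term of equations from such a system agrees, up to any given order, with a solution in the system. Apply this to the curve from (i), keeping one nonzero coefficient. Finally, multiply $a$ by the numerator of that coefficient.

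(iii) Argue in the same way with Artin's theorem [2], which is the corresponding statement for convergent series over a valued field of characteristic zero. □

### 2.3 The basic statement

For a function $\psi$ on $B(0,\rho)\subset\mathbb R^n$ put
$$U_\eta=\{x\in B(0,\rho)\mid \psi(x)<\eta\}.$$

*Motivation.* The function $(\|x\|^2-t^2)^2$ is a small perturbation of $\|x\|^4$, and it vanishes on a whole sphere. So a finite growth order is not stable by itself. In this example, the low level sets are shells. The lemma says that homology of level sets is the only obstruction.

**Lemma 2.2.** *For all integers $n,N\ge1$ there is an integer $M=M(n,N)\ge N$ with the following property. Let $0<\rho\le\frac12$, and let $\psi$ be a $C^M$ function on $B(0,\rho)\subset\mathbb R^n$ such that*

*(H1) $\psi\ge0$, $\psi(0)=0$ and $|\partial^\alpha\psi|\le1$ for $|\alpha|\le M$,*

*(H2) $\psi(x)\ge\|x\|^N$ if $\rho^M\le\|x\|\le\rho$,*

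*(H3) $H_d(U_\eta)=0$ if $1\le d\le n-1$ and $0<\eta\le\rho^N$.*

*Then, for $0<\eta\le\rho^N$, the connected component of $U_\eta$ which contains $0$ lies in $B(0,\eta^{1/M})$. In particular, if all these $U_\eta$ are connected, then $\psi(x)\ge\|x\|^M$ on $B(0,\rho)$.* ◇

Condition (H2) concerns a compact shell away from the origin. In strict form it is therefore preserved under small perturbations.

The proof uses two known ideas. Uniform bounds are derived from ultraproducts as in [9]. The mod 2 fundamental class [5] was used to study injective polynomial maps in [3]. For standard facts on real closed fields and semialgebraic sets we refer to [4].

*Proof.* Suppose that every $M=\nu\ge N$ fails. Then there are $\rho_\nu,\psi_\nu,\eta_\nu$ satisfying the hypotheses with $M=\nu$, and a point $w_\nu$ in the component in question with $\eta_\nu<\|w_\nu\|^\nu$.

Let $\mathbb R^*$ be the ultrapower of $\mathbb R$ by a free ultrafilter on these indices. Denote the classes of the sequences by $\rho,\psi,\eta,w$. "Almost all $\nu$" refers to the ultrafilter. Integers other than $\nu$ are ordinary ones unless stated otherwise.

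Let $V\subset\mathbb R^*$ be the ring of elements bounded by an integer. Its ideals are convex and totally ordered by inclusion. For each prime ideal $\mathfrak p$, the fraction field $\kappa(\mathfrak p)$ of $V/\mathfrak p$ is real closed. For $0<t\le\frac12$, the set
$$\mathfrak n(t)=\{a\in\mathbb R^*\mid |a|\le t^j\ \ \forall j\in\mathbb N\}$$
is a prime ideal. Put $\mathfrak p_0=\mathfrak n(\rho)$.

By (H1), the Taylor coefficients of $\psi$ at $0$ define a series $\hat\psi\in V[[x]]$. With real constants $C_j$, we have
$$|\psi(x)-T_j\hat\psi(x)|\le C_j\|x\|^{j+1}\qquad(\|x\|\le\rho,\ j\in\mathbb N).\tag{2.3}$$

**Step 1: Good and bad primes.** Call a prime $\mathfrak p\subset\mathfrak p_0$ *good* if the image of $\hat\psi$ in $\kappa(\mathfrak p)[[x]]$ is of finite type, and *bad* otherwise. Then $\mathfrak p$ is good if and only if
$$\exists L\in\mathbb N\ \ \exists c\in(0,\rho]\setminus\mathfrak p:\qquad\psi(x)\ge\|x\|^L\quad\text{if }\|x\|\le c\text{ and }\|x\|\notin\mathfrak p.\tag{2.4}$$
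Indeed, (2.2) over $\kappa(\mathfrak p)$ gives $|T_L\hat\psi(x)|\ge\frac12\|x\|^L$ for such $x$. By (2.3) and $\psi\ge0$, we obtain (2.4) with $L+1$ and a smaller $c$. Conversely, (2.4) and (2.3) give (2.2) with $L+1$.

The prime $\mathfrak p_0$ is good by (H2), because $\rho^\nu\in\mathfrak p_0$.

Put $r=\|w\|$. From $\psi(w)<\eta<r^\nu\le r^N$ and (H2) we get $r<\rho^\nu$, hence $\mathfrak n(r)\subset\mathfrak p_0$. The prime $\mathfrak n(r)$ is bad. Otherwise (2.4) would give $\psi\ge r^{jL}>\eta$ on the sphere of radius $r^j$ for some $j\ge2$, and this sphere separates $0$ from $w$.

**Step 2: There is a critical scale.** The union $\mathfrak q$ of all bad primes is a prime contained in $\mathfrak p_0$. We claim that it is bad.

Suppose that (2.2) holds over $\kappa(\mathfrak q)$ for some $L$. By quantifier elimination, (2.2) for this $L$ depends only on the signs of finitely many integer polynomials in the coefficients of $T_L\hat\psi$. Let $Q_i\in V$ be their values. Those $Q_i$ which lie in $\mathfrak q$ lie in one common bad prime $\mathfrak p\subset\mathfrak q$. Then each $Q_i$ has the same sign in $\kappa(\mathfrak p)$ as in $\kappa(\mathfrak q)$. So $\mathfrak p$ is good, a contradiction.

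Thus $\mathfrak q$ is the largest bad prime. Apply Lemma 2.1(ii) to $A=V/\mathfrak q$, and let $t\in V\setminus\mathfrak q$, $t>0$, represent $\pm a$. For each prime $\mathfrak p\supset\mathfrak q$ with $t\notin\mathfrak p$, the homomorphism $A[1/a]\to\kappa(\mathfrak p)$ sends the annihilating curve to a nonzero annihilating curve. Hence every such $\mathfrak p\subset\mathfrak p_0$ is bad.

Since $\mathfrak p_0$ is good, $t\in\mathfrak p_0$. Since $\mathfrak q\subset\mathfrak n(t)\subset\mathfrak p_0$ and $t\notin\mathfrak n(t)$, maximality gives
$$\mathfrak q=\mathfrak n(t).$$

The prime $\mathfrak q^+=\{a\mid |a|\le t^{1/j}\text{ for some }j\ge1\}$ satisfies $\mathfrak q\subsetneq\mathfrak q^+\subset\mathfrak p_0$. So it is good. Take $L$ and $c$ from (2.4) for $\mathfrak q^+$, and consider the statement
$$t^{1/j}>c,\quad\text{or}\quad \psi(x)\ge\|x\|^L\ \text{ whenever }\ \|x\|=t^{1/j}.$$
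It holds for all infinite integers $j$ of the ultrapower. Being internal, it also holds for some finite $j$. For that $j$ we have $t^{1/j}\in\mathfrak q^+$, hence $t^{1/j}<c$. Replacing $t$ by $t^{1/j}$ does not change $\mathfrak q$. We may therefore assume
$$t\in\mathfrak p_0,\qquad\mathfrak q=\mathfrak n(t)\ \text{ is bad},\qquad \psi(tx)\ge t^L\ \text{ if }\|x\|=1.\tag{2.5}$$

**Step 3: At this scale, $\psi$ becomes analytic.** The convex ring $O=\{a\mid |a|\le t^{-j}\text{ for some }j\}$ has maximal ideal $\mathfrak q$ and residue field $\kappa(\mathfrak q)$. Let $K$ be a maximal subfield of $O$ containing $\mathbb Q(t)$. Then $K$ is real closed and $O=K\oplus\mathfrak q$. Write $a\mapsto a^\circ$ for the projection onto $K\cong\kappa(\mathfrak q)$.

This is Robinson's field [18]. The standard part of $\log|a|/\log t$ is a nontrivial real valuation on $K$ which induces the order topology. The field $K$ is complete. Indeed, if $|a_i-a_k|\le t^i$ for $k\ge i$, countable saturation yields some $a\in\mathbb R^*$ with $|a-a_i|\le t^i$ for all $i$, and $a_i\to a^\circ$.

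Let $\mathcal T$ be the Tate algebra of all series in $K[[x]]$ whose coefficients tend to zero. On the unit ball of $K^n$, each $F\in\mathcal T$ is the uniform limit of its Taylor polynomials, and it is bounded and Lipschitz with constants of the form $t^{-j}$. The ring $\mathcal T$ is a regular Noetherian domain [6] and is excellent [12].

Let $\Psi\in\mathcal T$ be obtained from $\hat\psi(tx)$ by projecting the coefficients to $K$. By (2.3),
$$\psi(tx)-\Psi(x^\circ)\in\mathfrak q\qquad\text{for all }x\in(\mathbb R^*)^n,\ \|x\|\le1.\tag{2.6}$$
The set
$$Z=\{x\in K^n\mid\|x\|\le1,\ \Psi(x)=0\}$$
misses the unit sphere by (2.5). It is infinite by Lemma 2.1(iii), since $\mathfrak q$ is bad.

Let $I\subset\mathcal T$ be the ideal of all series vanishing on $Z$. The ring $\mathcal T/I$ is reduced and has positive dimension. Its regular locus is open and dense, and $Z$ is Zariski dense in its spectrum. Hence, at some $z\in Z$, its local ring is regular of dimension $d\ge1$. Since $0\ne\Psi\in I$, we also have $m:=n-d\ge1$.

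Choose generators $g_1,\dots,g_l$ of $I$ such that $g_1,\dots,g_m$ generate $I$ locally at $z$ and have independent differentials there. After permuting coordinates, write $x-z=(u,v)\in K^m\times K^d$, where the derivative of $(g_1,\dots,g_m)$ with respect to $u$ is regular at $z$. In $\mathcal T$ we then have identities
$$\begin{aligned}
&\Psi=\sum_{k\le l}b_kg_k, &&\chi\, g_k=\sum_{i\le m}a_{ki}\,g_i\quad(k\le l),\\
&(g_1,\dots,g_m)^{T}=E\,u+E'\,v,\qquad &&D=\det E,
\end{aligned}\tag{2.7}$$
with $\chi(z)\ne0$ and $D(z)\ne0$.

For small $\delta\in K$, $\delta>0$, the disc
$$\Delta=\{z+(u,0)\mid\|u\|\le\delta\}$$
lies in the open unit ball, and $|\chi|$ and $|D|$ have positive lower bounds on it. By (2.7), $Z\cap\Delta=\{z\}$. So Lemma 2.1(iii) shows that $u\mapsto\Psi(z+(u,0))$ is of finite type. After decreasing $\delta$, (2.2) and the estimate of the Taylor remainder give a positive lower bound for $|\Psi|$ on the boundary sphere $\partial\Delta$. Consequently, for some integer $\beta\ge L$,
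$$|\chi|,\ |D|\ge t^\beta\ \text{ on }\Delta,\qquad|\Psi|\ge t^\beta\ \text{ on }\partial\Delta.\tag{2.8}$$

**Step 4: Return to real functions.** We claim the following.

*Let finitely many $F_k\in\mathcal T$ satisfy finitely many polynomial equations with coefficients in $K[x]$, and let $j\in\mathbb N$. Then there are continuous semialgebraic functions $\tilde F_{k,\nu}$ on the closed unit ball of $\mathbb R^n$, analytic in its interior, whose classes $\tilde F_k$ satisfy the same equations exactly and fulfill*
$$|\tilde F_k(x)-F_k(x^\circ)|\le t^j\qquad\text{for all }x\in(\mathbb R^*)^n,\ \|x\|\le1.\tag{2.9}$$

We follow the way in which Popescu's theorem is used in [7]. At each maximal ideal, $\mathcal T$ has the same completion as $K[x]$ at the underlying maximal ideal [6, Sect. 7.1.1]. As $K[x]$ is excellent, the homomorphism $K[x]\to\mathcal T$ is regular [20, Thm. 32.1]. Popescu's theorem [21] then says that $\mathcal T$ is a filtered colimit of smooth $K[x]$-algebras, and these can be taken standard smooth [22].

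Explicitly, there are polynomials $G_1,\dots,G_e$ and $R_k$ in $K[x,\omega]$, where $\omega=(\omega_1,\dots,\omega_h)$ and $e\le h$, and there is some $W\in\mathcal T^h$ such that:

- $G(x,W)=0$ and $R_k(x,W)=F_k$;
- the matrix $J=(\partial G_i/\partial\omega_k)_{i,k\le e}$, evaluated at $(x,W)$, is invertible over $\mathcal T$;
- the $R_k$ satisfy the given equations modulo the ideal $(G_1,\dots,G_e)$.

The last assertion consists of finitely many polynomial identities over $K\subset\mathbb R^*$. They hold over $\mathbb R$ for almost all $\nu$.

Let $W^0$ be a Taylor polynomial of $W$ with error at most $t^i$ on the unit ball. There is an integer $\alpha$, independent of large $i$, such that
$$\|G(x,W^0(x))\|\le t^{\,i-\alpha},\qquad\|J(x,W^0(x))^{-1}\|\le t^{-\alpha}\qquad(\|x\|\le1).$$
We may also assume that $t^{-\alpha}$ bounds the first and second $\omega$-derivatives of $G$ and $R_k$ within distance $1$ of $W^0(x)$. These estimates hold over $\mathbb R^*$, hence over $\mathbb R$ for almost all $\nu$.

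Fix such a $\nu$ and a point $x$. Freeze the last $h-e$ components of $\omega$ at those of $W^0(x)$. In the other components consider the map
$$\omega\mapsto\omega-J(x,W^0(x))^{-1}G(x,\omega).$$
On the ball of radius $2t^{\,i-2\alpha}$ around $W^0(x)$, it has Lipschitz constant at most $2t^{\,i-4\alpha}$, and it moves the center by at most $t^{\,i-2\alpha}$. For $i>4\alpha$ and almost all $\nu$, it is therefore a contraction of this ball.

Its fixed point $\tilde W(x)$ is the unique zero of $G(x,\cdot)$ in the ball, and $J$ is regular there. So $\tilde W$ is semialgebraic, continuous, and analytic in the interior. For large $i$, the functions $\tilde F_k=R_k(x,\tilde W)$ prove the claim.

**Step 5: A cycle in a level set.** Apply the claim to all series in (2.7), with $j=\beta+1$, and put $\theta=3t^{j}$. Since $t\in\mathfrak p_0$, we have $\theta\le\rho^N$. Define
$$\tilde Z=\{x\mid\|x\|\le1,\ \tilde g_1(x)=\dots=\tilde g_l(x)=0\}.$$
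By (2.5), (2.6), (2.8) and (2.9), and because $\tilde\Psi=0$ on $\tilde Z$,
$$\begin{aligned}
&\psi(tx)<\theta\ \text{ on }\tilde Z,\\
&\psi(tx)>\theta\ \text{ on }\partial\Delta\text{ and on the unit sphere},\\
&\tilde\chi\ne0\ \text{ and }\ \tilde D\ne0\ \text{ on }\Delta .
\end{aligned}\tag{2.10}$$
Fix an index $\nu$ for which all this and the identities (2.7) for the approximating functions hold. From now on, all objects are real.

By (2.10), $\tilde Z$ is a compact analytic and semialgebraic subset of the open unit ball. The last two identities of (2.7) show that $\tilde g_1,\dots,\tilde g_m$ have $z$ as their only common zero on $\Delta$, with regular derivative in $u$. The second identity shows that these $m$ functions define $\tilde Z$ near $z$. Thus $\tilde Z\cap\Delta=\{z\}$, and near $z$ the set $\tilde Z$ is a $d$-dimensional manifold transversal to $\Delta$.

Intersect $\tilde Z$ with the Zariski closure of a small semialgebraic neighborhood of $z$ in $\tilde Z$. This gives a compact real analytic set of dimension exactly $d$ which agrees with $\tilde Z$ near $z$. By Borel and Haefliger [5], the sum $\zeta$ of the $d$-simplices in a triangulation of such a set is a cycle mod 2.

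The open disc $\Delta\setminus\partial\Delta$ is a closed submanifold of $\mathbb R^n\setminus\partial\Delta$ of dimension $n-d$. Its intersection number with $\zeta$ is $1$ mod 2. Hence $\zeta$ is not a boundary in $\mathbb R^n\setminus\partial\Delta$.

On the other hand, (2.10) gives
$$\tilde Z\subset t^{-1}U_\theta\subset\mathbb R^n\setminus\partial\Delta .$$
So $H_d(U_\theta)\ne0$ with $1\le d\le n-1$. This contradicts (H3) and proves the main assertion.

If all $U_\eta$ are connected, it yields $\psi(x)\ge\min\{\|x\|^M,\rho^N\}=\|x\|^M$ on $B(0,\rho)$. □

## 3 Consequences of Lemma 2.2

For $n\ge1$ put
$$q(n,N)=2/M(n,2N+1)<1,$$
and put $q(0,N)=1$.

### 3.1 Implicit and inverse functions

**Proposition 3.1.** *Let $Y$ be a Banach space, and let $g:\mathbb R^n\times Y\to\mathbb R^n$ be $C^\infty$ near the origin. Assume that $g(0,0)=0$ and $\|g(u,0)\|\ge c\|u\|^N$ for some $c>0$ and all $u$ near $0$. On a fixed open neighborhood of $u=0$ and for all $y$ near $0$, suppose that*

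*(a) $g(\cdot,y)$ is injective, or (b) $n\le2$ and $g(\cdot,y)$ is open.*

*Then, for all $(a,y,\pi)$ near the origin, there is some $u$ with*
$$g(u,y)=\pi,\qquad\|u-a\|\le2\,\|\pi-g(a,y)\|^{q(n,N)}.\qquad\diamond\tag{3.1}$$

*Proof.* Let $M=M(n,2N+1)$ and
$$\psi(x)=\Lambda^{-1}\|g(a+x,y)-g(a,y)\|^2 .$$
Choose $\Lambda\ge1$ such that (H1) holds for all $(x,a,y)$ near the origin. Then fix a small $\rho\le\min\{\frac12,c^2/(2\Lambda)\}$.

For $(a,y)=(0,0)$ we have $\psi(x)\ge2\|x\|^{2N+1}$ on $B(0,\rho)$. Since $g$ is locally Lipschitz, (H2) holds with order $2N+1$ for all $(a,y)$ near the origin.

Let $0<\eta\le\rho^{2N+1}$. The set $U_\eta$ is open and misses the sphere $\|x\|=\rho$. The map $\phi=g(a+\cdot,y)$ is open, in case (a) by invariance of domain. Let $\Omega$ be the open ball of radius $\sqrt{\Lambda\eta}$ around $g(a,y)$. On the boundary of any component of $U_\eta$ we have $\psi=\eta$. So the image of the component is open and closed in $\Omega$. Hence $\phi$ maps each component onto $\Omega$.

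In case (a), $U_\eta$ is therefore homeomorphic to $\Omega$, and (H3) holds.

In case (b), only $n=2$ needs an argument. Since $\phi$ is open, $\psi$ has no local maximum. So every simple closed polygon in $U_\eta$ bounds a region contained in $U_\eta$. This gives $H_1(U_\eta)=0$.

If $\pi=g(a,y)$, take $u=a$. Otherwise put $\eta=2\Lambda^{-1}\|\pi-g(a,y)\|^2$, which is at most $\rho^{2N+1}$ for data near the origin. Then $\pi\in\Omega$, so $\pi=\phi(x)$ for some $x$ in the component containing $0$. Lemma 2.2 gives $\|x\|\le\eta^{1/M}$, and $u=a+x$ satisfies (3.1). □

In case (a), the equation $g(u,y)=0$ thus has a locally unique solution $u(y)$. Taking $a=u(y')$ in (3.1), we find
$$\|u(y)-u(y')\|\le L\|y-y'\|^{q(n,N)}\qquad\text{for } y,y'\text{ near }0.$$
The exponent does not depend on the parameter space.

**Theorem 3.2.** *Let $f$ be $C^\infty$ near $\bar x$ and satisfy (1.2) and (1.3). Suppose that*

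*(a) $f$ is injective near $\bar x$, or (b) $n\le2$ and $f$ is open near $\bar x$.*

*Then $S=f^{-1}$ has the Aubin property $[q(n,N)]$ at $(\bar p,\bar x)$. In case (a), the local inverse of $f$ is defined and Hölder continuous with this exponent on a neighborhood of $\bar p$.* ◇

*Proof.* For $n=0$ this is the classical inverse function theorem. Let $n\ge1$, $\bar x=0$ and $\bar p=0$.

By (1.2), we can write $X=X_1\oplus\ker Df(0)$ and $P=Y\oplus P_0$, where $Y$ is the range of $Df(0)$. Identify both $\ker Df(0)$ and $P_0$ with $\mathbb R^n$. The map which sends $x$ to the $Y$-component of $f(x)$ and the kernel component of $x$ is a local $C^\infty$ diffeomorphism. In these coordinates $f$ takes the form
$$(y,u)\mapsto(y,g(u,y)).$$
Condition (1.3) gives $\|g(u,0)\|\ge c'\|u\|^N$. Injectivity or openness of $f$ passes to each $g(\cdot,y)$. So Proposition 3.1 applies.

Given a point $(y,a)$ and a new right-hand side $(y',\pi)$, both near the origin, we obtain some $u$ with $g(u,y')=\pi$ and
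$$\|u-a\|\le2\|\pi-g(a,y')\|^{q}\le2\big(\|\pi-g(a,y)\|+C\|y-y'\|\big)^{q},\qquad q=q(n,N).$$
As $q\le1$, this is (D1). In case (a), the solutions near $\bar x$ are unique, which gives the last assertion. □

Only derivatives up to order $M(n,2N+1)$ were used. For polynomial $f$, the exponent is independent of the degree.

### 3.2 A criterion at the reference point

**Corollary 3.3.** *Let $f$ be $C^\infty$ and injective near $\bar x$, and suppose (1.2). Then the following statements on $S$ at $(\bar p,\bar x)$ are equivalent.*

*(i) $S$ is calm $[q]$ for some $q>0$.*

*(ii) $S$ is l.s.c. $[q]$ for some $q>0$.*

*(iii) $S$ has the Aubin property $[q]$ for some $q>0$.*

*If $X=P=\mathbb R^m$, they are also equivalent to*

*(iv) no curve over $\mathbb R$ annihilates all components of the Taylor series of $f(\bar x+\cdot)-\bar p$.* ◇

*Proof.* By injectivity, both (i) and (ii) yield $\|x-\bar x\|\le L\|f(x)-\bar p\|^q$ near $\bar x$. This gives (1.3) for $N\ge1/q$. Theorem 3.2 leads from (1.3) to (iii), and (iii) contains (i) and (ii).

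By Taylor's formula, (1.3) holds for some $N$ exactly if the Taylor series of $\|f(\bar x+\cdot)-\bar p\|^2$ is of finite type. By Lemma 2.1(i), this is (iv). □

In particular, for an injective $C^\infty$ map of $\mathbb R^m$ into itself, the points satisfying (iv) form an open set. By a finite covering, a $C^\infty$ homeomorphism between closed manifolds has a Hölder continuous inverse if and only if (iv) holds at every point.

There is also a consequence for solution schemes. By [15, Thm. 4.6], calmness $[q]$ means that the step parameters of procedure S3 in [15] stay uniformly positive for the target $\bar p$ and all nearby initial points. The Aubin property $[q]$ means the same for all targets near $\bar p$. So, for $f$ as in Corollary 3.3, success of S3 with exponent $1/N$ for the single target $\bar p$ implies its success with exponent $q(n,N)$ for all nearby targets.

### 3.3 Minimizers

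In the next theorem the parameters need not include linear perturbations. So the gradient maps need not be injective.

**Theorem 3.4.** *Let $\varphi:\mathbb R^n\times\mathbb R^k\to\mathbb R$ be $C^\infty$, and let $M=M(n,N+1)$. Suppose that, for some $c>0$,*
$$\varphi(x,\bar y)\ge\varphi(\bar x,\bar y)+c\|x-\bar x\|^N\qquad\text{for }x\text{ near }\bar x .$$
*Suppose also that, for all $y$ near $\bar y$, $\varphi(\cdot,y)$ has at most one stationary point in a fixed neighborhood of $\bar x$.*

*Then this stationary point $x(y)$ exists for $y$ near $\bar y$. Moreover, there are $c',L>0$ such that, for $x$ near $\bar x$ and $y,y'$ near $\bar y$,*
$$\varphi(x,y)\ge\varphi(x(y),y)+c'\|x-x(y)\|^M,\tag{3.2}$$
$$\|x(y)-x(y')\|\le L\|y-y'\|^{1/(M-1)}.\qquad\diamond\tag{3.3}$$

*Proof.* Let $x(y)$ minimize $\varphi(\cdot,y)$ on a small closed ball around $\bar x$. The growth condition gives $x(y)\to\bar x$ as $y\to\bar y$. So $x(y)$ is the stationary point. Put
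$$\psi(x)=\Lambda^{-1}\big(\varphi(x(y)+x,y)-\varphi(x(y),y)\big).$$
As in Proposition 3.1, suitable fixed $\Lambda$ and $\rho$ ensure (H1) and (H2), with order $N+1$, for all $y$ near $\bar y$.

Let $0<\eta\le\rho^{N+1}$. The flow of $-\nabla\psi$ leaves $U_\eta$ invariant. On each set $\{\eta_1\le\psi\le\eta_2\}$ with $0<\eta_1<\eta_2<\eta$, the norm of $\nabla\psi$ has a positive lower bound. The sets $\{\psi\le\eta_1\}$ shrink to $\{0\}$ as $\eta_1\downarrow0$. Hence the flow moves every compact subset of $U_\eta$ into a small ball around $0$ contained in $U_\eta$.

Thus $U_\eta$ is connected and satisfies (H3). Lemma 2.2 yields (3.2).

Adding (3.2) at $(x(y'),y)$ and at $(x(y),y')$, and using that the mixed second derivatives of $\varphi$ are locally bounded, we get
$$2c'\|x(y)-x(y')\|^M\le C\,\|x(y)-x(y')\|\,\|y-y'\|.$$
This is (3.3). □

## 4 The role of the hypotheses

Put $e(s)=\exp(-1/s^2)$ and $e(0)=0$. All reference points are at the origin. We use that l.s.c. $[q']$ at a point implies l.s.c. $[q]$ there with every rank if $q<q'$.

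### 4.1 The exponent must decrease

*Example 1.* Let $N\ge3$ be odd. Define $f:\mathbb R^{n+1}\to\mathbb R^{n+1}$ by
$$f_i(x,s)=x_i^N+e(s)x_i+s\,x_{i+1}\quad(i\le n,\ x_{n+1}:=0),\qquad f_{n+1}(x,s)=s .$$
This triangular map is a homeomorphism, and $\dim\ker Df(0)=n$.

For $s\ne0$ the derivative is regular. For points with $s=0$ we have, near the origin,
$$|x_i'-x_i|^N\le2^{N-1}|(x_i')^N-x_i^N|\le3\cdot2^{N-1}\|f(x',s')-f(x,0)\| .$$
Hence (1.3) holds, and $S$ is l.s.c. $[1/N]$ near the origin with uniform rank.

Now fix $k\ge2$, let $s\downarrow0$, and put $x_1=s^k$ and $x_{i+1}=-x_i^N/s$ for $i<n$. Then $\|x\|\ge s^k$, whereas
$$\|f(x,s)-f(0,s)\|=O\big(s^{(k-1)N^n}\big).$$
Since $k$ is arbitrary, the Aubin property $[q]$ forces $q\le N^{-n}$. ◇

So $q(n,N)\le N^{-n}$ for odd $N\ge3$. The proof of Lemma 2.2 is indirect and gives no explicit lower bound. We do not know the best exponent.

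### 4.2 Open maps with three-dimensional kernel

*Example 2.* Define $f:\mathbb R^3\to\mathbb R^3$ by
$$f(x,y,z)=\big((z^2+e(u))\,x,\ \ yz,\ \ u\big),\qquad u=x^2+y^2-z^2 .$$
Here $Df(0)=0$, so $n=3$.

Let $r=\|(x,y,z)\|$ be small. Either $|u|\ge r^2/2$, or both $z^2$ and $x^2+y^2$ exceed $r^2/4$. In both cases $\|f\|\ge cr^3$, which is (1.3) with $N=3$.

The determinant
$$\det Df=-2(z^2+e(u))(y^2+z^2)-4x^2z^2$$
vanishes only on the $x$-axis. Near $(x_0,0,0)$ with $x_0\ne0$, use the coordinates $(y,z,u)$ and put $\sigma=\operatorname{sign}x_0$. The first two components of $f$ become
$$\big(\sigma\sqrt u\,e(u),\,0\big)+\big(\sigma(\alpha z^2-\beta y^2),\,yz\big)+O(\|(y,z)\|^4),$$
where $\beta=e(u)/(2\sqrt u)>0$ and $\alpha=\sqrt u+\beta$. The quadratic part has no nontrivial zero and has degree $\pm2$. So $S$ is l.s.c. $[1/2]$ at these points, and $f$ is open off the origin.

The image of the open ball of radius $r$ therefore meets the connected set $\{p\mid0<\|p\|<cr^3\}$ in a nonempty subset which is relatively open and closed. Hence it contains this set. Consequently, $f$ is open near the origin, and $S$ is l.s.c. $[1/3]$ near the origin with uniform rank.

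Nevertheless, the Aubin property $[q]$ fails for every $q>0$. For $s\downarrow0$ take
$$p=f(0,s,0)=(0,0,s^2),\qquad\pi=(s\,e(s^2),0,s^2).$$
A point of $S(\pi)$ satisfies $yz=0$. If $z=0$, then $x=s$ and again $y=0$. So all of $S(\pi)$ has distance at least $s$ from $(0,s,0)$, while $\|p-\pi\|=s\,e(s^2)$.

With $u^{2k}$ in place of $e(u)$, the same arguments give polynomial maps which are l.s.c. $[1/3]$ with uniform rank and have Aubin exponent at most $1/(4k+1)$. ◇

Thus [15, Cor. 3.12] does not extend to $q=1/3$, even for smooth square systems and even if the exponent may decrease.

### 4.3 Unique minimizers and inequality constraints

*Example 3.* In Theorem 3.4, uniqueness of the local minimizer is not enough. For $x\in\mathbb R^2$ and parameters $(s,v)$ let
$$\varphi(x,s,v)=(\|x\|^2-s^2)^2-e(s)x_1-v\,x_2 .$$
At $(s,v)=0$ this is $\|x\|^4$. Otherwise $\tau=(e(s),v)\ne0$, and the only local minimizer is $r\tau/\|\tau\|$, where $r>|s|$ solves $4r(r^2-s^2)=\|\tau\|$.

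For $s\ne0$, passing from $v=0$ to $v=e(s)$ turns the minimizer by $45$ degrees. So it moves by at least $|s|/2$, and no Hölder estimate holds. ◇

*Example 4.* Theorem 3.2 does not extend to variational inequalities. Let
$$C=\{x\in\mathbb R^2\mid |x_2|\le x_1\le\varepsilon\},\qquad\varphi(x)=\tfrac12\big(x_1^2+e(x_1)x_2^2\big).$$
Since $e'(s)^2=o(e(s))$, the Hessian is positive definite on $C\setminus\{0\}$ for small $\varepsilon$. So the inclusion $p\in\nabla\varphi(x)+N_C(x)$, where $N_C$ is the normal cone, has a unique solution $x(p)$.

From $\frac14\|x(p)\|^2\le\varphi(x(p))\le\langle p,x(p)\rangle$ we get $\|x(p)\|\le4\|p\|$. This is calmness $[1]$ at the origin. But $(s,0)$ and $(s,s)$ are the solutions for the parameters $\nabla\varphi(s,0)$ and $\nabla\varphi(s,s)$, whose distance vanishes faster than every power of $s$. ◇
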